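# Subgradient BFGS Can Converge to the Constant Classifier on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the subBFGS method of Yu, Vishwanathan, Günter, and Schraudolph always solves the problem for which it was designed: minimization of the $L_2$-regularized hinge loss, with an exact line search. It does not. We construct a linearly separable distribution with two features and a bias on which, with probability exponentially close to one in the sample size, subBFGS without its curvature safeguard converges to the constant classifier. The error rate of this limit exceeds 49%. The failure occurs for every choice of subgradients, every direction-finding tolerance, and every small regularization constant. On the population risk, classical BFGS and DFP with exact line search fail in the same way from an open set of initial data, although the objective is convex and is differentiable at every iterate. We prove that no such example exists with one feature. Switching on the safeguard does not restore convergence: for every positive threshold, subBFGS and its limited-memory variant fail on a separable dataset with a single feature.

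**Keywords:** BFGS, SubBFGS, Exact Line Search, Hinge Loss, Nonsmooth Convex Optimization, Jamming

## 1. Introduction

SubBFGS (Yu et al., 2010) adapts the BFGS method to a convex objective $J:\mathbb R^d\to\mathbb R$ that need not be differentiable. Given an iterate $w_t$ and a matrix $B_t\succ0$, it approximately minimizes the model

$$M_t(p):=\tfrac12p^\top B_t^{-1}p+\sup_{g\in\partial J(w_t)}g^\top p. \tag{1}$$

Its direction-finding routine always returns a vector of the form

$$p_t=-B_t\bar g_t,\qquad \bar g_t\in\partial J(w_t). \tag{2}$$

The method stops if $p_t$ is not a descent direction. Otherwise a line search, which is exact throughout this paper, gives $s_t=\eta_tp_t$ and $w_{t+1}=w_t+s_t$. A subgradient $g_{t+1}\in\partial J(w_{t+1})$ is then chosen so that $y_t:=g_{t+1}-g_t$ satisfies $s_t^\top y_t>0$, and the matrix is updated:

$$\tilde s_t:=s_t+\max\Big(0,\;h-\frac{s_t^\top y_t}{y_t^\top y_t}\Big)y_t,\qquad
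B_{t+1}:=\Big(I-\frac{\tilde s_ty_t^\top}{\tilde s_t^\top y_t}\Big)B_t\Big(I-\frac{y_t\tilde s_t^\top}{\tilde s_t^\top y_t}\Big)+\frac{\tilde s_t\tilde s_t^\top}{\tilde s_t^\top y_t}. \tag{3}$$

We call the replacement of $s_t$ by $\tilde s_t$ the *safeguard*; setting $h=0$ turns it off. Yu et al. use $h=10^{-8}$ and report that it was never triggered in their experiments. The limited-memory variant, subLBFGS, obtains $B_t$ by applying only the last few updates (3), either to $I$ or to the usual multiple $(\tilde s_{t-1}^\top y_{t-1}/y_{t-1}^\top y_{t-1})I$.

A *run* is any sequence produced by these rules, with any choice of $\bar g_t$ and $g_t$. Unless stated otherwise it starts from $w_0=0$ and $B_0=I$, as in the original algorithm. A run has *tolerance* $\epsilon$ if $M_t(p_t)\le\min M_t+\epsilon$ for all $t$.

The main application of subBFGS is the objective

$$J(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n(1-z_iw^\top x_i)_+, \tag{4}$$

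where $z_i\in\{\pm1\}$ and $(\cdot)_+:=\max(0,\cdot)$. We include a bias in the customary way, by letting the last coordinate of every $x_i$ be 1. The vector $w^c:=(0,\dots,0,1)$ is then the *constant classifier*: it ignores the features and predicts $+1$.

Yu et al. (2010, Appendix D) prove convergence for small tolerance under two hypotheses on the run itself: the spectrum of $B_t$ is bounded above and away from zero, and $\sum_t\eta_t=\infty$. They also show that subBFGS solves three standard counterexamples to other descent methods. This leaves open whether any dataset can make the method fail on (4). A convincing counterexample should not depend on a malicious choice of subgradients, since implementations choose them at random.

We show that each of the two hypotheses can fail on (4) while the other holds, for *all* choices of subgradients, and that convergence fails with it.

- For $h=0$ there is a linearly separable distribution with two features such that, with high probability over the sample, every run converges to $w^c$ (Theorem 7). The objective starts at 1 and never drops below 0.98, while its minimum is $O(\lambda)$. The step sizes stay bounded away from zero, but $B_t\to0$.
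- For every $h>0$ there is a separable dataset with one feature on which subBFGS and subLBFGS converge to $w^c$ (Theorem 1). The spectrum stays bounded, but the step sizes are summable.

The first result is the main one. It also yields what is, to our knowledge, the first convex function on which classical BFGS with exact line search converges to a nonminimizer through points of differentiability (Corollary 8).

Section 2 treats the safeguard and shows that the unsafeguarded method cannot be trapped by a piecewise linear function in the plane. In Section 3 we construct a trap in three dimensions, and in Section 4 we realize it as a hinge loss. Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Motivation

At $w^c$ every positive example lies exactly on the margin, whatever its features. The hinges of an entire class therefore meet at this point, and perturbing the data does not separate them. Near $w^c$ the loss is a constant plus a positively homogeneous function of $w-w^c$. A descent method may thus repeat one pattern of steps at ever smaller scales. If it never lands on $w^c$, it never sees the subdifferential that would show it the way out.

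### 2.1 A Toy Example for the Safeguard

When the steps are short, (3) enforces $B_{t+1}y_t\approx hy_t$. The safeguarded method then behaves like steepest descent, and can zigzag. Consider the following $n=9N$ examples with one feature:

| feature | $-4L$ | $L$ | $2L$ | $3L$ |
|---|---|---|---|---|
| label | $+1$ | $+1$ | $+1$ | $-1$ |
| number of copies | $N$ | $7N-1$ | $1$ | $N$ |

For $L\ge1$ the vector $(-2/L,5)$ has zero loss, so $\min J\le15\lambda$. On the other hand, $J(w^c)\ge2/9$.

**Theorem 1** *Let $h>0$ and $\epsilon\ge0$. There are positive integers $N$ and $L$ such that, for all $\lambda\in[0,10^{-2}]$, every run with tolerance $\epsilon$ on these data is infinite and converges to $w^c$. This holds for subBFGS, and for subLBFGS with any buffer size. The spectrum of $B_t$ is bounded above and away from zero, and $\sum_t\eta_t<\infty$.*

The proof is in Appendix C. In this example, and in that of Section 4, every step obeys the sufficient decrease condition

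$$J(w_{t+1})\le J(w_t)+c_1\sup_{g\in\partial J(w_t)}g^\top s_t$$

for all $c_1\le1/3$. An exact line search always obeys the curvature condition, so both examples respect the subgradient Wolfe conditions of Yu et al.

### 2.2 Why the Plane Is Not Enough Without the Safeguard

For $h=0$, the secant equation prevents this kind of zigzag.

**Theorem 2** *Let $J:\mathbb R^2\to\mathbb R$ be a maximum of finitely many affine functions. If an infinite run with $h=0$ and tolerance $0$ converges, from any $w_0$ and $B_0\succ0$, then its limit minimizes $J$.*

**Proof** Suppose the limit $w_\infty$ is not optimal. For small $v$ we have $J(w_\infty+v)=J(w_\infty)+f(v)$, where $f$ is a maximum of finitely many linear functions and is negative on some ray. Every $g\in\partial f(v)$ satisfies $g^\top v=f(v)$ and $g^\top v'\le f(v')$ for all $v'$.

Put $v_t:=w_t-w_\infty$ and consider only large $t$. Since $J(w_t)$ decreases strictly, $f>0$ on the segment $[v_t,v_{t+1}]$. Some subgradient at $v_{t+1}$ is orthogonal to $s_t$, and none is orthogonal to $v_{t+1}$. Hence $\det(v_t,s_t)=\det(v_{t+1},s_t)\ne0$. Using this at times $t$ and $t+1$, we can write

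$$p_{t+1}=\mu v_{t+1}+\nu s_t\quad\text{with }\nu\ne0.$$

Assume $\nu<0$. As $p_{t+1}$ minimizes (1), the subgradient $\bar g_{t+1}$ maximizes $g^\top p_{t+1}=\mu f(v_{t+1})+\nu g^\top s_t$ over $\partial f(v_{t+1})$. It therefore minimizes $g^\top s_t$, which gives $\bar g_{t+1}^\top s_t\le0$. Now $\bar g_{t+1}^\top p_{t+1}<0$ forces $\mu<0$. Since $y_t^\top v_{t+1}=f(v_{t+1})-g_t^\top v_{t+1}\ge0$ and $y_t^\top s_t>0$, we obtain $y_t^\top p_{t+1}<0$. But $B_{t+1}y_t=s_t$ gives $y_t^\top p_{t+1}=-s_t^\top\bar g_{t+1}\ge0$, a contradiction.

Thus $\nu>0$, and $\det(v_t,s_t)$ keeps its sign. The path winds around the origin in one direction and cannot cross a ray on which $f<0$. Its polar angle is therefore strictly monotone and bounded, so the iterates eventually lie in an open convex sector on which $f$ is linear. An exact line search along a descent direction cannot both start and end in such a sector. ∎

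The failure in Theorem 1, which includes the case $\lambda=\epsilon=0$, is therefore caused by the safeguard. To trap the unsafeguarded method we need a third dimension.

## 3. A Trap for BFGS in Three Dimensions

Throughout this section $h=0$ and $d=3$, and we write $v$ for the variable. We first put the BFGS update in factored form. We then define a positively homogeneous function, follow BFGS on it for two steps at a time, and exhibit a set of states that the method cannot leave.

### 3.1 Factoring the Update

In terms of $H_t:=B_t^{-1}$, the update (3) has the standard form

$$H_{t+1}=K_t+\frac{y_ty_t^\top}{s_t^\top y_t},\qquad\text{where}\quad K_t:=H_t-\frac{\bar g_t\bar g_t^\top}{\bar g_t^\top B_t\bar g_t}. \tag{5}$$

The matrix $K_t$ is positive semidefinite of rank two, and its kernel is spanned by $p_t$. We call $(v_t,K_t)$ the *state* of the run. Conversely, let $K\succeq0$ have rank two, let $g$ lie outside its range, and let $\tau>0$. Then

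$$H=K+\tau gg^\top\quad\Longrightarrow\quad H\succ0\quad\text{and}\quad H-\frac{gg^\top}{g^\top H^{-1}g}=K, \tag{6}$$

because $Hp=\tau(g^\top p)g$ for $p\in\ker K$.

The step from a state $(v,K)$ on a convex function $f$ is *regular* if

- $f$ has a unique minimizer $v'\ne v$ on the line $v+\ker K$;
- $f$ is continuously differentiable near $v$ and $v'$, with $\nabla f(v')\ne0$;
- $f(v)-f(v')>\frac13\nabla f(v)^\top(v-v')$.

A regular step involves no choices, so it determines the next state $(v',K')$.

**Lemma 3** *Consider a regular step from $(v,K)$, where $K=aa^\top/\alpha+bb^\top/\beta$ with $\alpha,\beta>0$. Then $\nabla f(v')=\phi a+\psi b$ for some scalars $\phi,\psi$. If $\phi\ne0$, then*

$$K'=\frac{a'a'^\top}{\alpha'}+\frac{yy^\top}{s^\top y},\qquad a':=b-\frac{\psi\beta}{\phi\alpha}\,a,\qquad \alpha':=\beta\Big(1+\frac{\psi^2\beta}{\phi^2\alpha}\Big).$$

**Proof** The gradient $g':=\nabla f(v')$ is orthogonal to $s$, and $s^\perp$ is spanned by $a$ and $b$. By (5), the vectors $a,b,y$ form an orthogonal basis for the inner product $H'^{-1}$, with squared lengths $\alpha,\beta,s^\top y$. Hence $g'^\top H'^{-1}g'=\phi^2\alpha+\psi^2\beta$. Expanding both sides shows that

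$$K-\frac{g'g'^\top}{\phi^2\alpha+\psi^2\beta}=\frac{(\phi\alpha b-\psi\beta a)(\phi\alpha b-\psi\beta a)^\top}{\alpha\beta(\phi^2\alpha+\psi^2\beta)},$$

and the right side is $a'a'^\top/\alpha'$. ∎

### 3.2 The Objective Function

The iterates will approach the origin close to the four rays through

$$r_1=(1,1,1),\quad r_2=(-1,-1,1),\quad r_3=(-1,1,1),\quad r_4=(1,-1,1),$$

visiting them in cyclic order. Indices are taken modulo 4. The run will start near $r_*:=r_1-r_2$.

We specify a vector $g$ by the list $[g^\top r_1,g^\top r_2,g^\top r_3,g^\top r_4]$, and write $|g|$ for the largest absolute entry of this list. Since $r_1+r_2=r_3+r_4$, a list is admissible when its first two entries have the same sum as its last two. Define

$$\begin{aligned}
u_1&=[0,0,1,-1], & u_2&=[-1,0,0,-1], & e&=[1,1,1,1],\\
u_3&=[1,-1,0,0], & u_4&=[0,-1,-1,0], & \ell&=[11,10,11,10],\\
m_1&=[100,-110,-1,-9], & m_3&=[-1,-9,100,-110], & m_2&=10^4(u_2-e).
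\end{aligned}$$

The plane $u_k^\perp$ contains $r_k$ and $r_{k+1}$. For a small parameter $\rho>0$, let

$$(A_k,\omega_k):=(14,\ \rho u_{k-1})\ \text{ for odd }k,\qquad (A_k,\omega_k):=(76,\ \rho^2e)\ \text{ for even }k.$$

Our objective is

$$f(v):=\ell^\top v+\sum_{i=1}^3(m_i^\top v)_++\sum_{k=1}^4\int_0^{A_k}\big((u_k-\tau\omega_k)^\top v\big)_+\,d\tau. \tag{7}$$

This function is convex and positively homogeneous. The origin does not minimize it, since $f(r_2-r_3)=-1$. The term with $m_2$ vanishes near all iterates; its only purpose is to balance the two classes in Section 4.

We call the $k$th integral *fan* $k$. It is a hinge along $u_k^\perp$, spread over a narrow angle. Where $\omega_k^\top v>0$ it is continuously differentiable, with gradient

$$\theta u_k-\tfrac12\theta^2\omega_k,\qquad\text{where }\theta:=\frac{u_k^\top v}{\omega_k^\top v}\text{ clipped to }[0,A_k]. \tag{8}$$

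Where $u_k^\top v>\max(0,A_k\omega_k^\top v)$ we call the fan *saturated*. There it is linear, with gradient $A_ku_k+O(\rho)$.

Near the ray through $r_k$, all terms of (7) other than fans $k-1$ and $k$ are linear. If fan $k-1$ is saturated and $\omega_k^\top v>0$, then $\nabla f(v)$ is a constant vector plus (8). Summing the active terms gives $\nabla f(v)=G_k(\theta)+O(\rho)$, where

$$\begin{aligned}
G_1(\theta)&=\ell+m_1+14u_3+76u_4+\theta u_1=[125,\,-190,\,\theta-66,\,1-\theta],\\
G_2(\theta)&=\ell+14u_1+\theta u_2=[11-\theta,\,10,\,25,\,-4-\theta].
\end{aligned} \tag{9}$$

The lists for $G_3$ and $G_4$ are obtained from these by exchanging the first two entries with the last two. At the starting point the gradient will be close to

$$G_*:=\ell+m_1+m_3+14u_1+14u_3+76u_4=[124,\,-199,\,48,\,-123].$$

### 3.3 One Round of the Method

A *round* consists of two steps. The first is long and almost radial. It passes close to the origin and stops inside the next fan, near the next ray. The second is very short and stays inside that fan. It makes BFGS record a large curvature across the fan, so that the following direction is again almost radial.

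A round of type $k$ leads from the ray through $r_k$ to the ray through $r_j$. Its constants are listed in Table 1.

| $k$ | $j$ | $\hat a$ | $\hat a^\top r_j$ | $(P,Q)$ | $P'$ | $\theta'$ | $(\phi,\psi)$ | $\theta''$ |
|---|---|---|---|---|---|---|---|---|
| $*$ | $2$ | $-e$ | $-1$ | $(323,-199)$ | $10$ | $1$ | $(-10,15)$ | $181/11$ |
| $1,3$ | $k+1$ | $u_{k-1}$ | $-1$ | $(125,-190)$ | $10$ | $11$ | $(-10,15)$ | $69/4$ |
| $2,4$ | $k+1$ | $u_{k-1}$ | $1$ | $(10,25)$ | $125$ | $1$ | $(125,65)$ | $27/2$ |

*Table 1: The constants of a round.*

For each row, the following relations can be read off from the lists in Section 3.2:

$$\begin{gathered}
\hat a^\top r_k=u_{j-1}^\top r_k=0,\qquad u_j^\top r_k=-1,\qquad (P,Q,P')=(G_k^\top r_k,\;G_k^\top r_j,\;G_j^\top r_j),\\
G_j(\theta)^\top r_k=\theta'-\theta,\qquad G_j(\theta')=\phi\hat a+\psi u_{j-1},\qquad 0<\theta'<\theta''=\theta'+\frac{PP'}{P'-Q}<A_j.
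\end{gathered} \tag{10}$$

For a state with $K=aa^\top/\alpha+bb^\top/\beta$, we define the *offsets*

$$q:=a^\top v/\alpha,\qquad \zeta:=b^\top v/\beta.$$

They are constant along the search line and describe how that line misses the origin. Asymptotic notation below refers to an arbitrary sequence of states along which $\rho\to0$. We write $X\sim Y$ if $X/Y\to1$, and $X\asymp Y$ if $X/Y$ stays between two positive constants.

**Lemma 4** *Fix a row of Table 1, and assume that*

1. *$v\to r_k$, $a\to\hat a$, and $b=u_{j-1}+O(\rho)$;*
2. *$\alpha\asymp\rho$, $\beta\asymp\rho^2$, $q\,\hat a^\top r_j\asymp1$, and $\zeta=O(1)$;*
3. *$f$ is continuously differentiable near $v$, and $(\nabla f(v)^\top r_k,\nabla f(v)^\top r_j)\to(P,Q)$;*
4. *$\kappa:=\zeta-(|q|\alpha/\beta)\,b^\top r_j\ge1$.*

*Then for small $\rho$ the next two steps are regular and end at points of norm $O(\rho)$. The resulting state $(v^+,K^+)$ has a factorization for which, with $\sigma:=e^\top v^+$,*

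$$\begin{gathered}
\sigma\sim|q|\alpha,\qquad v^+=\sigma\big(r_j+O(\rho)\big),\qquad u_{j-1}^\top v^+\sim\kappa\beta,\qquad \nabla f(v^+)\to G_j(\theta''),\\
a^+=u_{j-1}+O(\rho),\qquad b^+=u_j-\Big(\frac{\theta'+\theta''}2+o(1)\Big)\omega_j,\qquad \alpha^+\sim\beta,\qquad \beta^+\sim\omega_j^\top v^+,\\
q^+=\zeta-\frac\psi\phi\,q+o(1),\qquad \zeta^+\to\frac{\theta''-\theta'}2.
\end{gathered}$$

The proof is in Appendix A. The essential hypothesis is the sign condition on $q$, which says that the long step passes the origin on the side of $r_j$. It requires $q<0$ at the odd rays and $q>0$ at the even ones. From one odd ray to the next, the lemma gives the limiting recursion

$$q\ \longmapsto\ \frac{25}8-\frac{13}{25}\Big(\frac{25}4+\frac32q\Big)=-\frac18-\frac{39}{50}\,q.$$

This is a contraction with a negative fixed point. The constants in (7) were chosen to achieve this.

### 3.4 The Trapping Region

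By homogeneity, rescaling a state to $(v/\sigma,\sigma K)$ rescales the rest of the run in the same way. Rescaling divides $\alpha$ and $\beta$ by $\sigma$ and preserves the offsets. To *normalize* a state is to rescale it with $\sigma=e^\top v$.

Let $\mathcal U$ be the set of states with $e^\top v=1$ that have, for $k=1$ or $k=3$, a factorization with

$$\begin{gathered}
\|v-r_k\|<\sqrt\rho,\qquad u_{k-1}^\top v>\rho^{3/2},\qquad |a-u_{k-1}|<\sqrt\rho,\qquad |b-u_k|<8\rho,\\
10^{-4}<\frac\alpha\rho<1,\qquad 3<\mu:=\frac\beta{\rho\alpha}<8,\qquad -0.11<q<-0.03,\qquad 6.24<\zeta<6.26.
\end{gathered} \tag{11}$$

A factorization $K=CC^\top$ with $C\in\mathbb R^{3\times2}$ is unique up to an orthogonal factor on the right. Nearby positive semidefinite matrices of rank two therefore have nearby factors, and $\mathcal U$ is open in the space of normalized states. Its closure $\overline{\mathcal U}$ is compact and consists of states that satisfy (11) with weak inequalities.

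The initial state $(v_0,K_0)$ is defined by

$$a=-e,\quad b=u_1+15\rho u_2,\quad \alpha=\rho,\quad \beta=\rho^2,\quad q=-2,\quad \zeta=18,\quad u_2^\top v_0=-1. \tag{12}$$

The last three conditions are linear equations for $v_0$. They give $v_0=r_*+O(\rho)$ and $u_1^\top v_0=15\rho+18\rho^2$. Since $\omega_1^\top v_0\sim\rho$, fan 1 is saturated at $v_0$. So are fans 3 and 4, and the hinges $m_1,m_3$ are active. Fan 2 and the hinge $m_2$ vanish near $v_0$. Thus $\nabla f(v_0)\to G_*$.

**Lemma 5** *For all small $\rho$, the next four steps from any state in $\overline{\mathcal U}\cup\{(v_0,K_0)\}$ are regular and end at points of norm $O(\rho)$. The last of these points has $0<e^\top v<1/16$, and the normalized final state lies in $\mathcal U$.*

**Proof** It suffices to treat an arbitrary sequence of such states with $\rho\to0$.

For a state in $\overline{\mathcal U}$, the bound $u_{k-1}^\top v\ge\rho^{3/2}$ saturates fan $k-1$ and makes $\omega_k^\top v$ positive. Hypothesis 3 of Lemma 4 then follows from (9). Moreover $\kappa\ge6.24-0.11\cdot8/3>1$. For the state (12) we have $\mu=1$ and $\kappa=18$. Hypotheses 1 and 2 are immediate in both cases.

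Apply Lemma 4 and normalize. The new state lies near an even ray and satisfies

$$\alpha_1\sim\frac{\rho\mu}{|q|},\qquad \beta_1\sim\rho^2,\qquad b_1=u_j+O(\rho^2),\qquad q_1=\zeta+\tfrac32q+o(1).$$

In particular $\kappa_1=\zeta_1+o(1)$. By the values in the table below, the lemma applies again. After a second normalization we are near an odd ray, with

$$\frac{\alpha_2}\rho\sim\frac{|q|}{\mu q_1},\qquad \mu_2\sim\zeta_1,\qquad q_2=\zeta_1-0.52\,q_1+o(1),\qquad \zeta_2\to6.25.$$

Up to $o(1)$, these quantities lie in the following ranges:

| start | $q_1$ | $\zeta_1$ and $\mu_2$ | $q_2$ | $\alpha_2/\rho$ |
|---|---|---|---|---|
| $\overline{\mathcal U}$ | $[6.075,\,6.215]$ | $25/8$ | $[-0.1068,\,-0.034]$ | $[0.0006,\,0.0061]$ |
| $(v_0,K_0)$ | $15$ | $85/11$ | $-4/55$ | $2/15$ |

Hence the second line of (11) holds. For the first line, let $k$ be the index of the final ray. Lemma 4 gives $v=r_k+O(\rho)$, $u_{k-1}^\top v\asymp\rho$, $a=u_{k-1}+O(\rho)$, and $|b-u_k|\sim7.25\rho$. Finally, both normalizing factors are $\asymp\rho$. ∎

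### 3.5 Persistence Under Perturbation

Lemma 5 maps a compact set into its interior, a property that survives small perturbations. This is what allows us to cover finite samples and arbitrary subgradients. Let $\Omega$ be the open $10^{-3}$-neighborhood of the convex hull of $0,r_*,r_1,\dots,r_4$.

**Lemma 6** *For every small $\rho$ there is a $\delta>0$ with the following property. Let $F:\mathbb R^3\to\mathbb R$ be convex, with $|F-f|\le\delta$ on $\Omega$. Consider any run on $F$ whose current state lies in $\mathcal U$ or within distance $\delta$ of $(v_0,K_0)$. Then the run makes four more steps, and:*

1. *the iterates lie in $\Omega$, at points where $f$ is differentiable;*
2. *the steps have length at least $\delta$ and obey sufficient decrease with $c_1=1/3$;*
3. *the updated matrices have spectrum in $[\delta,1/\delta]$;*
4. *the last iterate has $\delta\le e^\top v\le1/16$, and the normalized final state lies in $\mathcal U$.*

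The proof is in Appendix B.

## 4. SubBFGS on the $L_2$-Regularized Hinge Loss

We now construct a distribution whose hinge risk near $w^c$ is (7), in coordinates that turn the standard initialization into (12). Limits in Section 4.1 refer to $\rho\to0$. After that, $\rho$ is fixed and small.

### 4.1 Constructing the Distribution

Apply the identity $(\xi)_+=\xi+(-\xi)_+$ to the hinge $m_2$ and to fan 2, which are the terms inactive at $v_0$. This gives

$$f(v)=\ell'^\top v+\int(u^\top v)_+\,d\nu(u),\qquad \ell'\to\ell+m_2+76u_2=[-20065,-9990,-9989,-20066].$$

The finite measure $\nu$ is supported on the points $m_1,-m_2,m_3$ and on four segments within $O(\rho)$ of $u_1,-u_2,u_3,u_4$. On this compact set we have $u^\top v_0>0$. Put

$$D:=-\ell'^\top v_0\to10075,\qquad S:=D+\int u^\top v_0\,d\nu=2D+f(v_0)\to20473.$$

Since $\|\ell'\|<16000$, the list above shows that $\ell'^\top v>-2D$ on $\Omega$.

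Next we choose coordinates. Because $v_0^\top K_0v_0=4\rho+324\rho^2<S$, there is a $\tau>0$ such that

$$H_0:=K_0+\tau\nabla f(v_0)\nabla f(v_0)^\top$$

satisfies $v_0^\top H_0v_0=S$. By (6), $H_0$ is positive definite and gives rise to the state $(v_0,K_0)$. Choose a matrix $T$ with $ST^\top T=H_0$. Then $\|Tv_0\|=1$, so after multiplying $T$ on the left by an orthogonal matrix we may assume $Tv_0=-w^c$. Under the substitution $w=w^c+Tv$, the point $v_0$ corresponds to $w_0=0$.

For a vector $u$ with $u^\top v_0\ne0$, define the feature vector

$$x(u):=-\frac{T^{-\top}u}{u^\top v_0}.$$

Its last coordinate is $x(u)^\top w^c=1$, as required. The distribution $\mathcal D$ gives mass $u^\top v_0\,d\nu(u)/S$ to the positive example $(x(u),+1)$, and mass $D/S>0.49$ to the negative example $(x(\ell'),-1)$. It has compact support. Its risk $R(w):=\mathbb E(1-zw^\top x)_+$ satisfies

$$S\,R(w^c+Tv)=\int(u^\top v)_+\,d\nu+(2D+\ell'^\top v)_+. \tag{13}$$

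On $\Omega$ the right side equals $2D+f(v)$.

To see that $\mathcal D$ is separable, take $v^\sharp:=r_2-r_3-r_*/10100$. Its inner product with each of $u_1,-u_2,u_3,u_4,m_1,-m_2,m_3$ is strictly negative, and $\ell'^\top v^\sharp\to-25/10100$. For small $\rho$, (13) therefore vanishes at a large multiple of $v^\sharp$. The corresponding vector $w^\sharp$ has $R(w^\sharp)=0$.

### 4.2 Convergence to the Constant Classifier

**Theorem 7** *There are a compactly supported, linearly separable distribution $\mathcal D$ with two features and a bias, and constants $\lambda_0,C>0$, with the following property. Draw $n$ independent examples from $\mathcal D$. With probability at least $1-C\exp(-n/C)$, for all $\lambda\in[0,\lambda_0]$, every run of subBFGS with $h=0$ on (4) is infinite and satisfies*

$$\|w_t-w^c\|\le C2^{-t},\qquad \|B_t\|\le C2^{-t},\qquad \eta_t\ge1/C,\qquad J(w_t)>0.98$$

*for all $t$, whereas $\min J\le C\lambda$. The error rate of $w^c$ under $\mathcal D$ exceeds 49%.*

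**Proof** Take $\mathcal D$ from Section 4.1. Let $\Delta$ be the empirical risk minus $R$, and consider the functions

$$(x,z)\longmapsto\frac{(1-zw^\top x)_+-(1-z)}{\|w-w^c\|},\qquad w\ne w^c.$$

On the support of $\mathcal D$ we have $w^\top x=1+(w-w^c)^\top x$. These functions are therefore bounded by $\|x\|$ and 1-Lipschitz in $x$. By the Arzelà–Ascoli theorem they have a finite net of any prescribed radius in the uniform norm. Hoeffding's inequality and a union bound now show that, for any fixed $\lambda_0>0$,

$$|\Delta(w)-\Delta(w^c)|\le\lambda_0\|w-w^c\|\quad\text{for all }w, \tag{14}$$

except with probability exponentially small in $n$. With a similar exception, more than 49% of the sample is negative. Assume both events.

For $0<\sigma\le1$ define

$$F_\sigma(v):=\frac S\sigma\big(J(w^c+\sigma Tv)-J(w^c)\big).$$

Since $h=0$, the rules (2) and (3) are invariant under affine changes of variable and positive scalings of the objective. A run on $J$ thus corresponds to a run on $F_\sigma$ with matrices $H_t=\sigma ST^\top B_t^{-1}T$. For $v\in\Omega$ we have $\sigma v\in\Omega$, so (13) and (14) give

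$$|F_\sigma(v)-f(v)|\le S\lambda_0\big(2\|Tv\|+\tfrac12\|Tv\|^2\big).$$

For small $\lambda_0$ this is at most $\delta$, uniformly in $\sigma$. The run on $F_1$ starts at $v_0$ with the matrix $H_0$ of Section 4.1. As $\lambda_0\to0$, all subgradients of $F_1$ at $v_0$ tend to $\nabla f(v_0)$ (see Appendix B). For small $\lambda_0$ the initial state is therefore within $\delta$ of $(v_0,K_0)$.

Set $\sigma_0:=1$ and apply Lemma 6 repeatedly. We obtain scales $\sigma_{i+1}\in[\delta\sigma_i,\sigma_i/16]$ such that, for $i\ge1$, the state of the run on $F_{\sigma_i}$ at time $4i$ lies in $\mathcal U$. For $4i\le t<4i+4$ we have $w_t\in w^c+\sigma_iT\Omega$. Moreover, $\|s_t\|$ and the eigenvalues of $B_t$ lie between two positive constant multiples of $\sigma_i$. This proves the first two bounds. The third follows from $\eta_t=\|B_t^{-1}s_t\|/\|\bar g_t\|$, since the subgradients are bounded.

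Finally, $J(w_t)$ decreases to $J(w^c)>2\cdot0.49$, while $J(w^\sharp)=\frac\lambda2\|w^\sharp\|^2$. ∎

Theorem 7 includes runs with $\lambda=0$ and tolerance 0. By Theorem 2, it has no counterpart with a single feature.

The proof also gives $s_t^\top y_t/y_t^\top y_t\ge\lambda_{\min}(B_{t+1})\ge\|w_t-w^c\|/C$. On these data, a small positive $h$ therefore has no effect until the run is within $Ch$ of the constant classifier.

### 4.3 Consequences for Classical Quasi-Newton Methods

**Corollary 8** *Let $\lambda\in[0,\lambda_0]$, and consider the convex function $R(w)+\frac\lambda2\|w\|^2$ on $\mathbb R^3$. For all $(w_0,B_0)$ in a neighborhood of $(0,I)$, classical BFGS with exact line search meets only points of differentiability and converges to the nonminimizer $w^c$. The same holds for DFP and for every method of the convex Broyden class.*

**Proof** For BFGS, repeat the proof of Theorem 7 with $\Delta=0$. Lemma 6 allows a perturbed initial state, and its first assertion gives differentiability. We may take $\lambda_0$ so small that $w^\sharp$ has a lower objective value than $w^c$.

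The rest is the argument of Dixon (1972). The other updates add to $H_{t+1}$ a nonnegative multiple of $\chi\chi^\top$, where $\chi=y_t/s_t^\top y_t-H_ts_t/s_t^\top H_ts_t$. Under exact line search $\chi=g_{t+1}/s_t^\top y_t$. By (6), the state is unchanged. ∎

## 5. Related Work

We compare our results with earlier work on the failure of descent methods, on the convergence of BFGS, and on degenerate support vector machines.

### 5.1 Failure of Descent Methods

Wolfe (1975) and Hiriart-Urruty and Lemaréchal (1993, Section VIII.2.2) showed that steepest descent can jam at a corner of a convex function. The wedge behind Theorem 1 is a narrow version of the latter example. We add its realization as a hinge loss, and control of the safeguarded matrices for all choices of subgradients.

For BFGS with exact line search, Mascarenhas (2004) gave a smooth but nonconvex counterexample in three dimensions. The convex example of Lewis and Overton (2008) is a breakdown: the method lands on a hinge and fails to produce a descent direction. SubBFGS was designed to remove that difficulty. Asl and Overton (2021, 2026) established failure of scaled memoryless BFGS on a convex function.

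The closest result is due to Xie (2026). He constructs a polyhedral convex function in the plane on which full BFGS, with an *inexact* bracketing search, follows an exactly self-similar orbit to a nonminimizer. He also gives strongly convex variants. By Theorem 2, no polyhedral function in the plane traps unsafeguarded subBFGS when directions and step sizes are exact, so our result needs a different mechanism. Our trap works under exact line search, covers the convex Broyden class, is built from hinge losses, and withstands sampling error and arbitrary subgradients.

The use of homogeneity to reduce an infinite run to a return map is common to much of this literature. Chen (2026) uses an attracting orbit in normalized coordinates to obtain slow convergence to a minimizer. Gebken (2025) studies how short steps across hinges are remembered by the BFGS matrix, an effect on which our rounds rely. The matrix $K_t$ of (5) is also central to the analysis of Xie (2026).

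### 5.2 Convergence of BFGS

Powell (1976) proved convergence of BFGS on twice continuously differentiable convex functions with bounded level sets. Corollary 8 shows that, even under exact line search, smoothness cannot be replaced by differentiability at the iterates.

Positive results for special classes of nonsmooth functions are due to Xie and Wächter (2017), Guo and Lewis (2018), and Xie (2026). The last of these covers coercive positively homogeneous functions; our function (7) is homogeneous but takes negative values. Curtis et al. (2020) obtain global convergence by combining safeguarded BFGS updates with bundle or gradient sampling steps. Unlike (1), such steps use subgradients from points other than the current iterate.

### 5.3 Degenerate Support Vector Machines

Rifkin et al. (1999) characterized the datasets for which a constant classifier is optimal. In our examples it is far from optimal, and the optimizer converges to it nonetheless.

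## 6. Discussion and Outlook

We have shown that subBFGS can fail on the binary hinge loss with or without its safeguard. Without it, the matrices can collapse while the step sizes remain large. With it, the spectrum can remain bounded while the step sizes become summable. Neither hypothesis in the convergence theorem of Yu et al. (2010) can therefore be dropped, and no rule for choosing subgradients repairs the method.

These are worst-case results in exact arithmetic. The features in both examples are badly scaled, and the constants in Theorem 7 come from a compactness argument. We make no claim about how often the failure occurs in practice. This particular trap is also easy to avoid: since the method is monotone, it suffices to start from the better of $0$ and $w^c$.

It remains open whether unsafeguarded subBFGS can jam at a corner where only $d$ hinges meet. This would be needed for a counterexample with data in general position and no bias. We also do not know whether Theorem 2 extends to the regularized objective (4) with $\lambda>0$.

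## References

A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA Journal of Numerical Analysis*, 41(1):1–27, 2021.

A. Asl and M. L. Overton. Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284, 2026.

Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.

F. E. Curtis, D. P. Robinson, and B. Zhou. A self-correcting variable-metric algorithm framework for nonsmooth optimization. *IMA Journal of Numerical Analysis*, 40(2):1154–1187, 2020.

L. C. W. Dixon. Quasi-Newton algorithms generate identical points. *Mathematical Programming*, 2:383–387, 1972.

B. Gebken. Technical results on the convergence of quasi-Newton methods for nonsmooth optimization. arXiv:2511.03296, 2025.

J. Guo and A. S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM Journal on Optimization*, 28(2):1301–1311, 2018.

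J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms*. Springer, 1993.

A. S. Lewis and M. L. Overton. Behavior of BFGS with an exact line search on nonsmooth examples. Technical report, 2008.

W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Mathematical Programming*, 99:49–61, 2004.

M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings 9, pages 53–72, 1976.

R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, 1999.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, 3:145–173, 1975.

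Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

Y. Xie and A. Wächter. On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571, 2017.

J. Yu, S. V. N. Vishwanathan, S. Günter, and N. N. Schraudolph. A quasi-Newton approach to nonsmooth convex optimization problems in machine learning. *Journal of Machine Learning Research*, 11:1145–1200, 2010. arXiv:0804.3835.

## Appendix A. Analysis of One Round

We prove Lemma 4. We first locate the region in which both steps end, and then treat the steps in turn.

**The landing region.** Let $\xi$ be the point where the search line meets the plane $u_j^\perp$, so that

$$a^\top\xi=q\alpha,\qquad b^\top\xi=\zeta\beta,\qquad u_j^\top\xi=0.$$

The vector $r_j$ spans $\{u_{j-1},u_j\}^\perp$, and $\hat a^\top r_j=\pm1$. Hence $\hat a,u_{j-1},u_j$ form a basis, and the system has a unique solution $\xi=O(\rho)$. It satisfies

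$$u_{j-1}^\top\xi=\zeta\beta-(b-u_{j-1})^\top\xi=O(\rho^2). \tag{15}$$

Thus $\xi=\sigma'r_j+O(\rho^2)$, where $\sigma'\sim q\alpha/\hat a^\top r_j=|q|\alpha$. Substituting this back into (15) gives $u_{j-1}^\top\xi\sim\kappa\beta\asymp\rho^2$.

By the definition of $\omega_j$, we get $\omega_j^\top\xi\asymp\rho^3$ for both parities of $j$. Fan $j-1$ is saturated at $\xi$. Indeed, if $j$ is odd then $\omega_{j-1}^\top\xi=O(\rho^3)$. If $j$ is even then $\omega_{j-1}^\top\xi<0$, because $u_{j-2}^\top r_j=-1$.

A displacement of size $O(\rho^3)$ changes $u_{j-1}^\top\xi$ and $\omega_j^\top\xi$ only by factors $1+O(\rho)$. So the same conclusions hold at all points within $O(\rho^3)$ of $\xi$. At these points $\nabla f$ is a constant vector plus the gradient (8) of fan $j$, and it equals $G_j(\theta)+O(\rho)$.

Consider a line through such a point, with a bounded direction $p$ satisfying $u_j^\top p\to1$. Along this line, $\theta$ increases from $0$ to $A_j$ over a segment of length $O(\rho^3)$. The slope $\nabla f^\top p$ increases strictly on that segment, since its derivative with respect to $\theta$ is $(u_j-\theta\omega_j)^\top p\to1$. By convexity, a zero of the slope inside the segment is the unique minimizer of $f$ on the whole line.

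**The long step.** The search direction is orthogonal to $a$ and $b$, so by (10) we may take $p=-r_k+o(1)$. Then $u_j^\top p\to1$, and the slope inside fan $j$ is $\theta-\theta'+o(1)$. The step $s$ therefore ends at a point $v'=\xi+O(\rho^3)$ with parameter $\theta_1\to\theta'$.

Both $f(v)-f(v')$ and $s^\top y=-\nabla f(v)^\top s$ tend to $P>0$, so the step is regular. The gradient difference $y$ is bounded, and

$$y^\top r_k\to-P,\qquad y^\top r_j\to P'-Q>0. \tag{16}$$

By (10) we have $\nabla f(v')=\phi_1a+\psi_1b$ with $(\phi_1,\psi_1)\to(\phi,\psi)$. Lemma 3 gives $K'=a'a'^\top/\alpha'+yy^\top/s^\top y$, where

$$a'=u_{j-1}+O(\rho),\qquad \alpha'\sim\beta,\qquad a'^\top v'=a'^\top v=\beta\Big(\zeta-\frac{\psi_1}{\phi_1}\,q\Big). \tag{17}$$

**The short step.** The next direction is orthogonal to $a'$ and $y$. The plane $u_{j-1}^\perp$ is spanned by $r_k$ and $r_j$, so by (16) we may take

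$$p'=-r_k-\frac P{P'-Q}\,r_j+o(1).$$

Again $u_j^\top p'\to1$, and by (10) the slope inside fan $j$ is $\theta-\theta''+o(1)$. The step $s'$ therefore ends at a point $v^+=\xi+O(\rho^3)$ with parameter $\theta_2\to\theta''$. This proves the first line of conclusions in Lemma 4.

By (8), the gradient difference of this step is exactly

$$y'=(\theta_2-\theta_1)\,b^+,\qquad\text{where}\quad b^+:=u_j-\tfrac12(\theta_1+\theta_2)\,\omega_j.$$

The definition of $\theta$ gives

$$b^{+\top}v^+=\tfrac12(\theta_2-\theta_1)\,\omega_j^\top v^+,\qquad b^{+\top}v'=-\tfrac12(\theta_2-\theta_1)\,\omega_j^\top v'.$$

Hence $y'y'^\top/s'^\top y'=b^+b^{+\top}/\beta^+$ with

$$\beta^+=\tfrac12\,\omega_j^\top(v'+v^+)\sim\omega_j^\top v^+,\qquad\text{and}\qquad \zeta^+\to\tfrac12(\theta''-\theta').$$

Homogeneity and $\nabla f(v^+)^\top s'=0$ give $f(v')-f(v^+)=-y'^\top v'\sim\frac12y'^\top s'$. Since $y'^\top s'=-\nabla f(v')^\top s'$, this step is regular too.

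It remains to find the other factor of $K^+$. Write $\nabla f(v^+)=\phi_2y+\psi_2a'$. By (16) and (17), the coefficients are bounded and $\phi_2\to P'/(P'-Q)\ne0$. Apply Lemma 3 with $(y,s^\top y)$ in the role of $(a,\alpha)$, and $(a',\alpha')$ in the role of $(b,\beta)$. Since $\alpha'/s^\top y=O(\rho^2)$, we obtain

$$a^+=a'+O(\rho^2),\qquad \alpha^+\sim\alpha'\sim\beta.$$

Finally, $v^+=O(\rho)$ and $s'=O(\rho^3)$ give $a^{+\top}v^+=a'^\top v'+O(\rho^3)$. Dividing by $\alpha^+\asymp\rho^2$ and using (17) yields the formula for $q^+$. ∎

## Appendix B. Stability of Regular Steps

We prove Lemma 6 using the following consequence of Rockafellar (1970, Theorem 24.5). Let convex functions $F_i$ converge pointwise to a finite convex function $f$ on an open convex set. Let $v_i\to v$ in that set, with $f$ differentiable at $v$. Then every sequence $g_i\in\partial F_i(v_i)$ converges to $\nabla f(v)$.

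Fix $\rho$ so small that Lemma 5 holds and all the iterates in it lie in $\Omega$. Suppose Lemma 6 fails for a sequence $\delta_i\to0$, with functions $F_i$ and states $(v_i,K_i)$. By compactness we may assume that $(v_i,K_i)$ converges to a state $(v,K)$ in $\overline{\mathcal U}\cup\{(v_0,K_0)\}$. The step from $(v,K)$ on $f$ is regular. Let it lead to $(v',K')$.

All subgradients of $F_i$ at $v_i$ tend to $\nabla f(v)$, which is not orthogonal to $\ker K$. The search direction $p_i$ spans $\ker K_i$ and satisfies $\bar g_i^\top p_i<0$. Hence $p_i/\|p_i\|$ tends to the unit vector pointing from $v$ to $v'$, and $p_i$ is a descent direction for large $i$.

On the limiting line, $f$ is strictly larger on both sides of $v'$ than at $v'$. By convexity, $F_i$ therefore has minimizers on its search line for large $i$, and all of them tend to $v'$. All subgradients at these minimizers tend to $\nabla f(v')\ne0$.

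Thus, whatever choices are made, $s_i\to s$ and $y_i\to y$, where $s^\top y>0$. By (5), the updated matrices converge to $K+yy^\top/s^\top y\succ0$, and the new states converge to $(v',K')$. Sufficient decrease holds for large $i$, because it holds strictly in the limit.

Repeat this argument for the other three steps. The four limiting steps have positive length, the limiting matrices are positive definite, and $f$ is differentiable near each limiting iterate. By Lemma 5, the last iterate has $0<e^\top v<1/16$, and its normalized state lies in the open set $\mathcal U$. All assertions of Lemma 6 therefore hold for large $i$, a contradiction. ∎

## Appendix C. Zigzagging Under the Safeguard

We prove Theorem 1. Put $h_-:=\min(h,1)$, $h_+:=\max(h,1)$, and $\theta_0:=\sqrt{8\epsilon/h_-}$. Fix the ratio $N/L$ to be an integer so large that $\gamma:=L/(9N)$ satisfies

$$2h_+\gamma(\gamma+\theta_0)\le h_-/32. \tag{18}$$

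We then let $L\to\infty$. Implied constants depend only on $h$, $\epsilon$, and $\gamma$.

**The objective.** Write $w=(a,1-b)$. This change of coordinates is an isometry, so it preserves the algorithm, including the safeguard. The run starts at $(a,b)=(0,1)$, and $w^c$ is the origin. The empirical risk is

$$\tfrac19(b+4La)_++\big(\tfrac79-\tfrac\gamma L\big)(b-La)_++\tfrac\gamma L(b-2La)_++\tfrac19(2-b+3La)_+.$$

On the wedge defined by $-b/4\le La\le b$ and $0<b\le1$, the last hinge is strictly active, and the risk equals

$$\tfrac29+\tfrac79b+\gamma\max(a-b/L,\,-a).$$

The two smooth pieces of $J$ on the wedge thus have gradients

$$g^\pm=(\pm\gamma,\,\mu)+O(1/L),\qquad \mu:=\tfrac79-\lambda(1-b)\in[\tfrac12,1].$$

On the right wall ($+$) and the left wall ($-$) of the wedge, the subdifferential is

$$\partial J=\{g^\pm+\theta\nu_\pm:0\le\theta\le\Theta_\pm\},$$

where $\nu_+=(1,-1/L)$, $\nu_-=(-1,-1/(4L))$, and $\Theta_\pm\asymp L$.

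We show by induction that the iterates alternate between the two walls, and that

$$\text{the diagonal entries of }B_t\text{ lie in }[h_-/2,\,2h_+],\qquad |(B_t)_{12}|\le L^{-1/2}. \tag{19}$$

The first step starts from a point with gradient $g^-$, and we treat it as a step from the left wall with $\theta=0$.

**One step.** Suppose the iterate is on the wall with sign $\pm$, and that $B=B_t$ satisfies (19). The vector $p^*:=-Bg^\pm$ has $\nu_\pm^\top p^*=-B_{11}\gamma+o(1)<0$. Hence $g^\pm$ attains the supremum in (1) at $p^*$, and $p^*$ minimizes $M_t$.

The direction actually used has the form $p=-B(g^\pm+\theta\nu_\pm)$. By strong convexity of $M_t$,

$$\epsilon\ge M_t(p)-M_t(p^*)\ge\tfrac12\theta^2\nu_\pm^\top B\nu_\pm\ge\theta^2h_-/8.$$

Thus $0\le\theta\le\theta_0$, and

$$p=\big(\mp B_{11}(\gamma+\theta),\;-B_{22}\mu\big)+o(1).$$

The ray in this direction reaches the opposite wall at a step size $\eta\asymp b/L$. We have $B_{22}\mu^2\ge h_-/8$. By (18), the slope of $J$ inside the wedge therefore lies between $-\frac54B_{22}\mu^2$ and $-\frac34B_{22}\mu^2$, up to $o(1)$. At the opposite wall the slope jumps upward by an amount $\asymp L$. So the line search stops exactly on that wall, and sufficient decrease holds with $c_1=1/3$.

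The step reduces $b$ by an amount $\asymp b/L\asymp\|s\|$. By telescoping, the total length of all steps taken so far is $O(1)$.

**The matrix update.** For any choice of subgradients there are $\theta_1,\theta_2\ge0$ with

$$y=\mp(2\gamma+\theta_1+\theta_2)\big((1,0)+O(1/L)\big).$$

In particular $\|y\|\ge\gamma$. Since $\|s\|=O(1/L)$, the safeguard is triggered. Let $\hat y:=y/\|y\|$, and let $\hat n$ be a unit vector orthogonal to $y$. Then $\tilde s=hy+(\hat n^\top s)\hat n$.

In both the full and the limited-memory method, $B_{t+1}$ results from applying (3) with consecutive pairs to a matrix $cI$ with $c\in[h_-,h_+]$. Consider one update $X\mapsto X^+$ in this sequence. The secant equation $X^+y=\tilde s$ gives

$$\hat y^\top X^+\hat y=h,\qquad \hat n^\top X^+\hat y=O(\|s\|). \tag{20}$$

It remains to control $\beta^+:=\hat n^\top X^+\hat n$. Let $\beta$ be the corresponding entry of $X$ in the frame of the previous pair, and let $s^-$ be the previous step. Assume inductively that $\beta\le2h_+$. Up to signs, the two frames differ by a rotation through an angle $\varphi=O(1/L)$. By (20) for the previous update,

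$$\hat y^\top X\hat n=O(1/L),\qquad \hat n^\top X\hat n=\beta\cos^2\varphi+h\sin^2\varphi+O(\|s^-\|/L).$$

For the first update these two quantities are simply $0$ and $c$. With $\chi:=\hat n^\top s/(h\|y\|)=O(\|s\|)$, formula (3) gives

$$\beta^+=(\hat n-\chi\hat y)^\top X(\hat n-\chi\hat y)+h\chi^2=\hat n^\top X\hat n+O(\|s\|/L).$$

Each update therefore increases the distance from $\beta$ to $[h_-,h_+]$ by at most $O\big((\|s\|+\|s^-\|)/L\big)$. Since the steps have total length $O(1)$, that distance remains $O(1/L)$. Together with (20), this shows that $B_{t+1}$ is within $O(1/L)$ of a diagonal matrix with entries in $[h_-,h_+]$. For large $L$ this implies (19) and completes the induction.

The run is thus infinite, and $b$ decreases geometrically. Hence $w_t\to w^c$ and $\sum_t\eta_t<\infty$, while (19) bounds the spectrum of $B_t$. ∎
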